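\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Case}{Case}

\title{A Short Proof of the Projection Formula\\ for a Capped Rotated Second-Order Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the four-case formula of Goldberg and Zagdoun for the projection onto a capped rotated second-order cone. The proof constructs one candidate point on the cap and one scalar. An identity for squared distances shows that the candidate is the projection when the scalar is nonnegative, and that the cap can be dropped when it is negative. The cubic equation in the formula is then handled by a one-line factorization.
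\end{abstract}

\section{Introduction}

A projected-gradient method computes a nearest feasible point at every iteration, so it benefits from an explicit formula for that point. In perspective relaxations of problems with indicator variables~\cite{AAG,GL}, each indicator gives rise to a rotated second-order cone (RSOC) constraint with an upper bound on one coordinate. Goldberg and Zagdoun~\cite{GZ} call the resulting set a capped RSOC. They found a closed form for the projection onto it and applied it to sparse logistic regression.

Their proof is the only one we know of. It characterizes separately the points that project onto the flat cap and onto its rim \cite[Lemmas~2 and~3]{GZ}, using a case analysis and a discriminant estimate for the rim. It then converts four conditions on the projection into conditions on the input, in both directions, and studies a cubic through its derivative \cite[Lemma~4]{GZ}. The last case of the formula follows by contradiction from the necessity parts of these lemmas.

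Related sets have also been studied. The cap is the epigraph of a multiple of the squared norm. Projection onto such an epigraph is treated by Jiang, Yue and Zhou \cite[Theorem~2.2]{JYZ} and by Bauschke, Lal and Wang \cite[Theorem~6.1]{BLW}; see \cite[Theorem~6.36]{Beck} for general epigraphs. Our candidate point is this known projection, in their parametrization. Bauschke, Bendit and Wang \cite[Theorem~5.1 and Proposition~5.2]{BBW} project onto a cone by minimizing, over all heights, the squared distance to the cross-section at that height. They show that this function is convex and compute its derivative. Our scalar $\lambda$ is $-1/2$ times that derivative at the cap, so these works together offer another route to the formula. The proof below uses none of their results.

The contribution of this paper is a proof that rests on two computations, the identity~\eqref{eq:identity} and the factorization~\eqref{eq:factor}. The identity is an instance of the standard Lagrange multiplier certificate. The simplification comes from allowing the multiplier of the cap to have either sign: the same identity then settles all four cases, and no necessary conditions have to be derived. Apart from the existence and uniqueness of projections, the tools are the intermediate value theorem and the Cauchy--Schwarz and arithmetic--geometric mean inequalities. After fixing notation, we state and prove the theorem in Section~\ref{sec:main}. Appendix~\ref{app:cubic} verifies the classical expression for the root of the cubic.

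\subsection{Definitions}

Points of $\real^n$ are written as $w=(x,y,z)$, with $x\in\real^{n-2}$ and $y,z\in\real$. For a nonempty closed convex set $S$, let $P_S(w)$ be the unique point of $S$ nearest to $w$ in the Euclidean norm. Fix $u>0$. The second-order cone, the RSOC and the capped RSOC are the closed convex sets
\begin{gather*}
C=\{w \mid \|(x,y)\|\le z\},\qquad
C_r=\{w\mid \|x\|^2\le 2yz,\ y\ge0,\ z\ge 0\},\\
\cP=\{w\in C_r\mid z\le u\}.
\end{gather*}
Let $Mw=\bigl(x,(z-y)/\sqrt2,(y+z)/\sqrt2\bigr)$. This is a linear isometry with $M^2=I$. The condition $Mw\in C$ says that $\|x\|^2\le2yz$ and $y+z\ge0$, which is equivalent to $w\in C_r$. Since isometries preserve nearest points,
\begin{equation}\label{eq:rotate}
P_{C_r}(w)=MP_C(Mw).
\end{equation}
The classical formula for $P_C$ can be found in \cite[Theorem~3.3.6]{Bauschke}; it is not needed in the proof.

\section{Projection onto the Capped RSOC}\label{sec:main}

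Throughout, $\hat w=(\hat x,\hat y,\hat z)\in\real^n$ is an arbitrary point to be projected.

\subsection{The Projection Formula}

\begin{theorem}[Goldberg and Zagdoun {\cite[Theorem~1]{GZ}}]\label{thm:main}
If $\|\hat x\|^2\ge2u\hat y$, then the equation
\begin{equation}\label{eq:cubic}
t^3+2u(u-\hat y)t-2u^2\|\hat x\|=0
\end{equation}
has exactly one nonnegative root, denoted by $\alpha$. For every $\hat w\in\real^n$,
\[
P_{\cP}(\hat w)=
\begin{cases}
(\hat x,\hat y,u), & \|\hat x\|^2<2u\hat y,\quad u\le\hat z,\\[1ex]
\left(\dfrac{\alpha}{\|\hat x\|}\hat x,\dfrac{\alpha^2}{2u},u\right), &
\hat x\ne0,\quad \|\hat x\|^2\ge2u\hat y,\quad u-\dfrac{\alpha(\|\hat x\|-\alpha)}{2u}\le\hat z,\\[2ex]
(0,0,u), & \hat x=0,\quad \hat y\le0,\quad u\le\hat z,\\[1ex]
MP_C(M\hat w), & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\subsection{The Key Lemma}

We first choose a number $\mu\ge0$. If $\|\hat x\|^2<2u\hat y$, let $\mu=0$. Otherwise, let $\mu\ge0$ solve
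\begin{equation}\label{eq:mu}
\frac{\|\hat x\|^2}{(1+\mu)^2}=2u(\hat y+\mu u).
\end{equation}
A solution exists by continuity, because the left side is at least the right side at $\mu=0$ and is smaller for large $\mu$. Define
\begin{equation}\label{eq:candidate}
\tilde x=\frac{\hat x}{1+\mu},\qquad
\tilde y=\hat y+\mu u,\qquad
\tilde w=(\tilde x,\tilde y,u),\qquad
\lambda=\hat z-u+\mu\tilde y.
\end{equation}
With either choice of $\mu$,
\begin{equation}\label{eq:slack}
\|\tilde x\|^2\le2u\tilde y
\qquad\text{and}\qquad
\mu\bigl(2u\tilde y-\|\tilde x\|^2\bigr)=0.
\end{equation}
In particular, $\tilde y\ge0$ and $\tilde w\in\cP$. The sign of $\lambda$ now determines the projection.

\begin{lemma}\label{lem:key}
If $\lambda\ge0$, then $P_{\cP}(\hat w)=\tilde w$. If $\lambda<0$, then $P_{\cP}(\hat w)=P_{C_r}(\hat w)$.
\end{lemma}

\begin{proof}
Let $w=(x,y,z)\in C_r$. By~\eqref{eq:candidate},
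\[
\tilde w-\hat w=\mu(-\tilde x,u,\tilde y)-(0,0,\lambda),
\]
and by~\eqref{eq:slack}, the vector $\mu(-\tilde x,u,\tilde y)$ is orthogonal to $\tilde w$. Expanding $\|(w-\tilde w)+(\tilde w-\hat w)\|^2$ therefore gives
\begin{equation}\label{eq:identity}
\|w-\hat w\|^2-\|\tilde w-\hat w\|^2
=\|w-\tilde w\|^2+2\mu\,(uy+\tilde yz-\tilde x\cdot x)+2\lambda(u-z).
\end{equation}
The middle term on the right is nonnegative, since
\[
\tilde x\cdot x\le\|\tilde x\|\,\|x\|\le\sqrt{2u\tilde y}\,\sqrt{2yz}\le uy+\tilde yz.
\]

If $\lambda\ge0$, then \eqref{eq:identity} is nonnegative for every $w\in\cP$, so $P_{\cP}(\hat w)=\tilde w$.

If $\lambda<0$, then \eqref{eq:identity} shows that every $w\in C_r$ with $z>u$ is strictly farther from $\hat w$ than $\tilde w$ is. Hence the nearest point of $C_r$ lies in the subset $\cP$, and so it is also the nearest point of $\cP$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

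\begin{proof}
It remains to express $\tilde w$ and $\lambda$ in the notation of the theorem.

\begin{Case}
$\|\hat x\|^2<2u\hat y$ (``the candidate is inside the cap'').
\end{Case}
Here $\mu=0$, so $\tilde w=(\hat x,\hat y,u)$ and $\lambda=\hat z-u$. Thus $\tilde w$ is the point in the first line of the formula, and $\lambda\ge0$ is the condition on $\hat z$ in that line.

\begin{Case}
$\|\hat x\|^2\ge2u\hat y$ (``the candidate is on the rim'').
\end{Case}
Put $\alpha=\|\tilde x\|$. By \eqref{eq:mu} and~\eqref{eq:candidate},
\begin{equation}\label{eq:alpha}
\|\hat x\|=(1+\mu)\alpha
\qquad\text{and}\qquad
\alpha^2=2u\tilde y=2u\hat y+2u^2\mu.
\end{equation}
Substituting for $\|\hat x\|$ and $2u\hat y$ turns the left side of~\eqref{eq:cubic} into
\begin{equation}\label{eq:factor}
t^3-\alpha^2t+2u^2(1+\mu)(t-\alpha)
=(t-\alpha)\bigl(t^2+\alpha t+2u^2(1+\mu)\bigr).
\end{equation}
The last factor is positive for $t\ge0$, so $\alpha$ is the unique nonnegative root. Moreover, \eqref{eq:alpha} gives $\tilde y=\alpha^2/(2u)$ and $\mu\alpha=\|\hat x\|-\alpha$, whence
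\[
\lambda=\hat z-u+\frac{\alpha(\|\hat x\|-\alpha)}{2u}.
\]
If $\hat x\ne0$, then $\tilde x=\alpha\hat x/\|\hat x\|$, so $\tilde w$ and $\lambda\ge0$ are the point and the condition on $\hat z$ in the second line. If $\hat x=0$, the present case means that $\hat y\le0$. Then $\alpha=0$, $\tilde w=(0,0,u)$ and $\lambda=\hat z-u$, as in the third line.

\medskip
Thus one of the first three lines applies exactly when $\lambda\ge0$, and that line returns $\tilde w$. The fourth line applies exactly when $\lambda<0$, and by~\eqref{eq:rotate} it returns $P_{C_r}(\hat w)$. Lemma~\ref{lem:key} completes the proof.
\end{proof}

\paragraph{Remark.}
The proof in~\cite{GZ} also shows that in the fourth case the projection lies strictly below the cap. This too can be read from~\eqref{eq:identity}. No point of $C_r$ with $z=u$ is nearer to $\hat w$ than $\tilde w$ is. For $w=(1-\varepsilon)\tilde w\in\cP$, the right side of~\eqref{eq:identity} equals $\varepsilon^2\|\tilde w\|^2+2\varepsilon\lambda u$, which is negative when $\lambda<0$ and $\varepsilon>0$ is small.

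\section{Conclusions}

The first three cases of the Goldberg--Zagdoun formula describe a single point, the point $\tilde w$ of the cap nearest to $\hat w$. Their three conditions on $\hat z$ are the single inequality $\lambda\ge0$. When this inequality fails, the same point $\tilde w$ certifies that the cap is redundant. The argument uses only inner products, so it applies unchanged when $x$ ranges over a real Hilbert space.

\appendix
\section{The Nonnegative Root of the Cubic Equation}\label{app:cubic}

The explicit value of $\alpha$ in \cite[Appendix~B]{GZ} comes from the formulas of Cardano and Vi\`ete. We include the usual verification; see also \cite[Section~2]{BLW}. Suppose that $\|\hat x\|^2\ge2u\hat y$, and put $a=2u(\hat y-u)/3$ and $b=u^2\|\hat x\|\ge0$. Equation~\eqref{eq:cubic} reads $t^3-3at=2b$. With real cube roots,
\[
\alpha=
\begin{cases}
\sqrt[3]{b+\sqrt{b^2-a^3}}+\sqrt[3]{b-\sqrt{b^2-a^3}}, & b^2\ge a^3,\\[1ex]
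2\sqrt a\,\cos\bigl(\tfrac13\arccos(b/a^{3/2})\bigr), & b^2<a^3.
\end{cases}
\]
By the uniqueness in Theorem~\ref{thm:main}, it suffices to check that each expression is a nonnegative root.

In the first line, call the two cube roots $r$ and $s$. Then $rs=a$ and $r^3+s^3=2b$, so $(r+s)^3-3a(r+s)=2b$. Also $r^3\ge(-s)^3$, so $r+s\ge0$.

In the second line, $a>0$ and $\varphi=\tfrac13\arccos(b/a^{3/2})$ lies in $(0,\pi/6]$. Hence $t=2\sqrt a\cos\varphi$ is positive, and
\[
t^3-3at=2a^{3/2}(4\cos^3\varphi-3\cos\varphi)=2a^{3/2}\cos3\varphi=2b.
\]

\end{document}
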